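# Waiting Time Bounds for Barrier Mode Parallel Systems with Exponential Tasks: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

***Abstract*—A parallel job with a start barrier cannot begin until there is an idle worker for each of its tasks. Walker and Fidler stated an exponential bound on waiting times in first-come first-served systems that mix jobs with and without such barriers. It applies to iid job types, iid exponential task times, and arrivals that are renewal or satisfy an exponential moment envelope, under a stability condition. Their derivation combines a max-plus server model, fictitious tasks on idle workers, and a martingale bound.**

**In this paper we prove their theorem by a short induction that needs none of these. For the waiting time given by their recurrence, we obtain the same constants over the same parameter range. This is the actual waiting time when every job has a barrier. When some jobs have none, the recurrence can underestimate the time until a job's last task starts, and we show by example that the bound can be false for that time. The same induction gives a valid replacement with one extra factor and the same decay rate.**

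## I. Introduction

Consider $s$ **workers** that serve a queue of **jobs**, each made up of at most $s$ **tasks**. A job in **Barrier Execution Mode (BEM)** must start all of its tasks at once, so it may hold up the queue while workers stand idle. A **non-BEM** job places its tasks one by one as workers become free. A **hybrid** system serves both kinds. Throughout, a worker is released as soon as its own task ends, so these are **1-barrier** systems.

The main theorem of Walker and Fidler [1, Thm. 1] bounds the waiting time in such a system, with exponential task times, by $\mathsf P[W(n)>\tau]\le\alpha e^{-\theta\tau}$. The difficulty is that the delay each job adds to the queue depends on how many workers are busy. Successive delays are therefore dependent, and single-server results do not apply directly.

In this paper we avoid that difficulty by following one number from job to job: the best constant in front of $e^{-\theta\tau}$. Waiting for one of $b$ running tasks of rate $\mu$ to finish multiplies this constant by at most $b\mu/(b\mu-\theta)$, whatever happened earlier. This yields a scalar recurrence from which both cases of the theorem follow.

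One qualification is necessary. In [1] the waiting time is described as the time until a job's last task starts, and it is also specified by a recurrence. The two agree when all jobs are BEM jobs, but can differ in hybrid systems. We prove the theorem in full for the recurrence, including hybrid systems. For the actual start time in a hybrid system the statement is false in general, so we give a counterexample and prove a corrected bound. Table I summarizes the results.

**Table I: Tail bounds, under the assumptions of Theorem 1**

| Waiting time | Only BEM jobs | Hybrid system |
|---|---|---|
| $W(n)$, from the recurrence of [1] | $\alpha e^{-\theta\tau}$ (Thm. 1) | $\alpha e^{-\theta\tau}$ (Thm. 1) |
| $W^*(n)$, until the last task starts | $\alpha e^{-\theta\tau}$, as $W^*=W$ | $\alpha e^{\theta\rho_S}e^{-\theta\tau}$ (Thm. 2); $\alpha e^{-\theta\tau}$ can fail (Prop. 1) |

### A. Earlier Work on Barriers and Tail Bounds

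*1) Systems with Start Barriers:* Green [4] found the stationary waiting time distribution for Poisson arrivals of jobs that need a random number of exponential servers simultaneously. Splitting the time needed to free $k$ workers into exponential stages is classical, and goes back to Rényi [5]. Tail bounds for purely BEM systems were derived in [2], and [1] extends them to heterogeneous jobs.

*2) The Network Calculus Proof:* The argument in [1] first solves the recurrence to obtain a max-plus server. It then puts fictitious tasks on idle workers and treats the enlarged delays as independent. Finally it appeals to Fidler, Walker, and Jiang [3]. Their bounds use Doob's inequality for renewal arrivals, following Kingman [6], and a separate moment generating function argument for general arrivals, following Chang [7].

*3) Bounds by Induction:* The idea of carrying an exponential tail bound through a queueing recurrence is due to Kingman [8], who used it for the GI|GI|1 queue. It has since been applied to Markov additive inputs [9] and to tandem queues [10]. Our proof is an instance of this method. We apply it conditionally, one task completion at a time, so that no independent sequence of delays has to be constructed. The delay variables are those of [1], and the geometric series for general arrivals is the usual one from [3], [7].

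## II. Performance Bounds for 1-Barrier Systems

### A. System Model

Job $n\ge1$ arrives at time $A(n)$, and $A(m,n)=A(n)-A(m)$. Its **type** consists of its number of tasks $K(n)\le k_{\max}\le s$ and whether it has a barrier. Types are iid, and task service times are iid exponential with rate $\mu$. The arrival process, the types, and the service times are mutually independent.

The system starts empty. Tasks start in queue order, as early as the workers and barriers allow, and simultaneous starts are processed in that order. Let $V(n)$ be the time at which the last task of job $n$ starts.

We fix $0<\theta<(s-k_{\max}+1)\mu$. The arrivals have an **envelope** with parameters $\sigma_A=\sigma_A(-\theta)$ and $\rho_A=\rho_A(-\theta)$, meaning that

$$\mathsf E\big[e^{-\theta A(m,n)}\big]\le e^{\theta\sigma_A-\theta\rho_A(n-m)},\qquad n\ge m\ge1. \tag{1}$$

We call this the G|M case. In the GI|M case the inter-arrival times are also iid. Taking $(n-m)$th roots in (1) and letting $n\to\infty$ then gives $\mathsf E[e^{-\theta A(1,2)}]\le e^{-\theta\rho_A}$.

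To a job $n\ge2$ with $k$ tasks we assign $k$ successive **phases**, with lengths $Y_1,\dots,Y_k$.

- **BEM job.** Phase 1 begins at $V(n-1)$, and each later phase begins when the previous one ends. Phase $i$ ends as soon as at least $i$ workers are idle. Put $b_i=s-i+1$.
- **Non-BEM job.** Phase $i$ begins when the task immediately ahead of task $i$ in the queue starts. It ends as soon as a worker is idle. Put $b_i=s$.

No task can start in the interior of a phase. Hence *phase $i$ either has length zero, or begins with exactly $b_i$ busy workers and ends at the next completion.*

The total $\Omega(n-1)=Y_1+\dots+Y_k$ is the quantity of the same name in [1]. The service parameter $\rho_S=\rho_S(\theta)$ is defined by

$$M=e^{\theta\rho_S}=\mathsf E\Bigg[\prod_{i=1}^{K(n)}\frac{b_i\mu}{b_i\mu-\theta}\Bigg], \tag{2}$$

where the expectation is over the type. For fixed $k$ with random barriers, and for BEM jobs with random $k$, this gives the two formulas of [1]. It also allows both kinds of randomness together.

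Writing $[x]^+=\max\{x,0\}$, the waiting time computed in [1] is given by $W(1)=0$ and

$$W(n)=\big[W(n-1)-A(n-1,n)+\Omega(n-1)\big]^+. \tag{3}$$

The actual waiting time is $W^*(n)=V(n)-A(n)$. A BEM job starts once it has arrived and its last phase has ended, so

$$V(n)=\max\{A(n),\,V(n-1)+\Omega(n-1)\}. \tag{4}$$

If all jobs are BEM jobs, subtracting $A(n)$ from (4) shows that $W^*(n)=W(n)$.

### B. The Effect of One Job on the Tail

For a real random variable $X$, let

$$C(X)=\sup_{x\in\mathbb R}\,e^{\theta x}\,\mathsf P[X>x].$$

This is the least $c$ such that $\mathsf P[X>x]\le ce^{-\theta x}$ for all real $x$, including negative $x$. Note that $C(0)=1$. The next lemma contains the two steps of Kingman's induction.

**Lemma 1** (Tail constants).

*(a) $C([X]^+)\le\max\{1,C(X)\}$.*

*(b) If the conditional law of $Y$ given $X$ is stochastically dominated by the law of $Y'$, then $C(X+Y)\le C(X)\,\mathsf E[e^{\theta Y'}]$. In particular, one can take $Y'=Y$ when $X$ and $Y$ are independent.*

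*Proof.* (a) For $x<0$ we have $e^{\theta x}<1$. For $x\ge0$ the events $[X]^+>x$ and $X>x$ coincide.

(b) Take $Y'$ independent of $X$. Conditioning first on $X$ and then on $Y'$ gives

$$\mathsf P[X+Y>x]\le\mathsf P[X+Y'>x]\le \mathsf E\big[C(X)e^{-\theta(x-Y')}\big].\qquad\blacksquare$$

**Lemma 2** (One job). *Let $n\ge2$, and let $X$ be determined by the arrival process and by the history of jobs $1,\dots,n-1$ up to time $V(n-1)$. Then*

$$C\big(X+\Omega(n-1)\big)\le M\,C(X).$$

*Proof.* Condition on the type of job $n$, which is independent of $X$. Given the arrival process and the history up to the beginning of phase $i$, the running tasks have independent exponential residual times with rate $\mu$. So $Y_i$ is either zero or exponential with rate $b_i\mu>\theta$.

This information determines $X+Y_1+\dots+Y_{i-1}$. By Lemma 1(b), adding $Y_i$ therefore multiplies the tail constant by at most $b_i\mu/(b_i\mu-\theta)$. Applying this for $i=1,\dots,K(n)$ gives

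$$\mathsf P[X+\Omega(n-1)>x\mid\text{type}]\le C(X)\,e^{-\theta x}\prod_{i=1}^{K(n)}\frac{b_i\mu}{b_i\mu-\theta}.$$

Average over the type and use (2). $\blacksquare$

### C. The Waiting Time Bound

**Theorem 1** (Walker and Fidler [1, Thm. 1]). *Consider the system of Section II-A, with $0<\theta<(s-k_{\max}+1)\mu$. In the G|M case, assume $\rho_S<\rho_A$ and let*

$$\alpha=\frac{e^{\theta\sigma_A}}{1-e^{-\theta(\rho_A-\rho_S)}}.$$

*In the GI|M case, assume $\rho_S\le\rho_A$ and let $\alpha=1$. Then for all $n\ge1$ and $\tau\ge0$, the waiting time (3) satisfies*

$$\mathsf P[W(n)>\tau]\le\alpha e^{-\theta\tau}. \tag{5}$$

*If all jobs are BEM jobs, the same bound holds for $W^*(n)$.*

*Proof.* Suppose first that the inter-arrival times are independent, though not necessarily identically distributed. Put $q_n=\mathsf E[e^{-\theta A(n-1,n)}]$ and $c_n=C(W(n))$.

Later arrivals do not affect earlier jobs, so $W(n-1)$ is independent of $A(n-1,n)$. Lemma 1(b) shows that $X=W(n-1)-A(n-1,n)$ has $C(X)\le q_nc_{n-1}$. All phases contributing to $X$ have ended by time $V(n-1)$, so Lemma 2 applies to $X$. Together with (3) and Lemma 1(a), it gives

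$$c_1\le1,\qquad c_n\le\max\{1,\;Mq_nc_{n-1}\}. \tag{6}$$

In the GI|M case $Mq_n\le e^{\theta(\rho_S-\rho_A)}\le1$. Hence $c_n\le1$ for all $n$, which is (5).

In the G|M case, condition on the whole arrival process. This leaves the law of the types and service times unchanged and makes the inter-arrival times constants. Thus (6) holds for the conditional tail constants, with $q_n=e^{-\theta A(n-1,n)}$. Bounding the maximum by a sum and iterating,

$$c_n\le\sum_{m=1}^nM^{n-m}e^{-\theta A(m,n)}.$$

Averaging over the arrivals and using (1),

$$e^{\theta\tau}\,\mathsf P[W(n)>\tau]\le\mathsf E[c_n]\le e^{\theta\sigma_A}\sum_{j\ge0}e^{-\theta(\rho_A-\rho_S)j}=\alpha.$$

The last assertion holds because $W^*=W$ when all jobs are BEM jobs. $\blacksquare$

## III. Actual Start Times in Hybrid Systems

The proof of Lemma 1 in [1] uses (4) for non-BEM jobs as well. For such a job, however, the first task starts at $\max\{A(n),V(n-1)+Y_1\}$. From then on the job is present, and each remaining task starts when its phase ends. Therefore

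$$V(n)=\max\{A(n),\,V(n-1)+Y_1\}+Y_2+\dots+Y_{K(n)}. \tag{7}$$

This exceeds the right side of (4) whenever $A(n)>V(n-1)+Y_1$ and one of the later phases has positive length. In effect, (4) lets the job use workers that were idle before it arrived.

### A. A Counterexample

The difference between (4) and (7) is large enough to invalidate the bound.

**Proposition 1** (Failure for the actual start time). *Let $r\ge1$ be an integer. Take $s=10r$, $\mu=1$, $A(n)=n-1$, and only non-BEM jobs, each with $k=9r$ tasks. Then $\theta=r$ is admissible in both cases of Theorem 1, and at $\tau=1/10$ both cases give*

$$\alpha e^{-\theta\tau}\le\frac{e^{-r/10}}{1-e^{-r/20}},\qquad\text{whereas}\qquad \mathsf P[W^*(2)>\tau]\ge1-\frac2r.$$

*Proof.* We have $\theta<s-k+1$, $\sigma_A=0$, $\rho_A=1$, and $\rho_S=9\ln(10/9)<0.95$. This proves admissibility and the first inequality.

Job 2 finds $N$ workers busy, where $N$ is binomial with parameters $9r$ and $1/e$. So $[N-r]^+$ of its tasks must wait. While any of them waits, all workers are busy, and completions form a Poisson process of rate $10r$ independent of $N$. Hence

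$$\mathsf P[W^*(2)>1/10]=\mathsf P[N-r-\Pi>0],$$

where $\Pi$ is Poisson with mean $r$ and independent of $N$.

The variable $N-r-\Pi$ has mean $(9/e-2)r>1.3r$ and variance at most $9r/4+r=3.25r$. By Chebyshev's inequality it is nonpositive with probability at most $3.25/(1.69r)<2/r$. $\blacksquare$

For $r=100$ the actual probability is at least $0.98$, while the right side of (5) is below $5\cdot10^{-5}$. By continuity, the violation persists when jobs have a barrier with a small positive probability. Letting $r\to\infty$ shows that no universal constant factor can repair the bound. The example uses periodic arrivals, and we do not claim a failure for Poisson arrivals.

### B. A Corrected Bound

It suffices to allow for the phases of one additional job.

**Theorem 2** (Hybrid system). *Under the assumptions of Theorem 1, with the same $\alpha$ and any iid mix of BEM and non-BEM jobs, we have for all $n\ge1$ and $\tau\ge0$*

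$$\mathsf P[W^*(n)>\tau]\le\alpha e^{\theta\rho_S}e^{-\theta\tau}.$$

*Proof.* Both (4) and (7) imply $V(n)\le\max\{A(n),V(n-1)\}+\Omega(n-1)$. Subtracting $A(n)$,

$$W^*(n)\le\big[W^*(n-1)-A(n-1,n)\big]^++\Omega(n-1).$$

For independent inter-arrival times, Lemmas 1 and 2 now give

$$C(W^*(n))\le M\max\{1,\;q_nC(W^*(n-1))\}.$$

Since $W^*(1)=0$ and $M\ge1$, the numbers $c_n=C(W^*(n))/M$ satisfy (6). The rest of the proof of Theorem 1 applies unchanged, and gives $e^{\theta\tau}\mathsf P[W^*(n)>\tau]/M\le\alpha$ in both cases. $\blacksquare$

In terms of quantiles, Theorem 1 bounds the $(1-\varepsilon)$-quantile of $W(n)$ by $\theta^{-1}\ln(\alpha/\varepsilon)$. Adding $\rho_S$ makes this bound valid for $W^*(n)$ in a hybrid system. The same shift separates the waiting and sojourn time bounds for a single server in [3, Thm. 1].

## IV. Conclusions

We have derived the waiting time bound of [1] for 1-barrier systems with iid job types and exponential task times from the single recurrence (6). The argument uses only memorylessness and Kingman's induction, and covers renewal and envelope-constrained arrivals. It gives the stated constants for the waiting time defined by the recurrence of [1], which is the actual waiting time in purely BEM systems. For the actual start of the last task in a hybrid system the stated bound can fail, and it holds after multiplication by $e^{\theta\rho_S}$. We have not revisited the stability or sojourn time calculations of [1].
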